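# Minimax Rates for Conditional Minimum Volume Predictive Regions under Geometric Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the minimum volume predictor in a class $\mathcal C$ can be estimated at a fixed state, from a geometrically strong mixing process with $d$ covariates and $d'=2p$ responses. The predictive densities are twice differentiable, the conditional probabilities of the sets in $\mathcal C$ are twice differentiable in the state, and the model is correct and regular near the nominal level. For the least favourable class with bracketing entropy exponent $\gamma$, the minimax rate is $n^{-1/(d+2+p)}$ if $\gamma\ge p-1$, and $n^{-1/(d+3+\gamma)}$ if $0<\gamma<\min(1,p-1)$. For $1\le\gamma<p-1$ and bounded classes whose entropy is also controlled in Lebesgue measure, it is $n^{-1/(d+\rho)}$ up to logarithms, where $\rho=2(1+\gamma)(2+p)/(1+\gamma+p)$. For predictive intervals it is $n^{-4/(3d+10)}$.

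*Keywords:* Conditional distribution, level set, metric entropy, minimax rate, minimum volume predictor, strong mixing.

## 1 Introduction

A predictive region with given coverage is the more useful the smaller it is. Polonik and Yao (2000), referred to as PY, therefore proposed to forecast with the smallest set in a class $\mathcal C$ that has conditional probability $\alpha$, the *minimum volume predictor* (MV-predictor). They estimated it from the Nadaraya–Watson estimator of the predictive distribution. Their Theorem 3.2 bounds the error, for classes with bracketing entropy exponent $\gamma$, by

$$o_P\big(n^{-\frac1{d+3+\gamma}+\eta}\big)\ \text{ for all }\eta>0\ \text{ if }\gamma<\tfrac15,\qquad o_P\big(n^{-\frac1{d+2+6\gamma}}\big)\ \text{ if }\gamma\ge\tfrac15. \tag{1.1}$$

The underlying empirical process theory is in Polonik and Yao (2002). No lower bound accompanies (1.1).

Seo and Otsu (2018) later obtained the cube root rate $(nh)^{-1/3}$, with $h$ the bandwidth, for one interval, a scalar covariate and geometrically absolutely regular data. Deb and Mukherjee (2024) treated rich classes under absolute regularity and related conditions. Dedecker, Kroll, Merlevède and Wendler (2026) proved a bracketing central limit theorem under geometric strong mixing. For independent data, minimax rates for conditional highest density regions were found, up to logarithms, by Lei and Wasserman (2014) and Ohn (2026). Both assume that the density is smooth in the state at each value of the response. PY require this only of the probabilities of the sets in $\mathcal C$.

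In this paper we determine the optimal exponent in the setting of PY. Our conditions include two points that their statement leaves implicit; see Remark 3.1. Write $p=d'/2$, where $d'$ is the dimension of the response. There are three regimes.

- For $0<\gamma<\min(1,p-1)$, the estimator of PY attains $n^{-1/(d+3+\gamma)}$. There is no $\eta$, no logarithm and no break at $1/5$.
- For $\gamma\ge p-1$, which covers every class when $d'\le2$, smoothing in the response gives $n^{-1/(d+2+p)}$. No entropy condition is needed.
- For $1\le\gamma<p-1$, a third estimator attains $n^{-1/(d+\rho)}(\log n)^{1/2}$, provided the class is bounded and its entropy is controlled in Lebesgue measure. Here

$$\rho=\frac{2(1+\gamma)(2+p)}{1+\gamma+p}=3+\gamma+\frac{(\gamma-1)(p-1-\gamma)}{1+\gamma+p}. \tag{1.2}$$

For the least favourable class, no estimator improves on these rates, apart from a power of $\log n$ in the third regime. In particular, the exponent $3+\gamma$ of the unconditional theory (Polonik 1995, 1997; see also Mammen and Tsybakov 1999) is unattainable when $1<\gamma<p-1$. For unions of at most $k$ intervals we obtain the exact minimax rate $n^{-4/(3d+10)}$.

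The estimators are defined in §2 and the theorems are stated in §3. §4 compares the rates in examples. The Appendix contains the proofs, and the Addendum records the inequality for mixing sequences that they use.

## 2 Methodology

### 2.1 Minimum volume predictive region

Let $\{(X_t,Y_t)\}$ be strictly stationary in $\mathbf R^d\times\mathbf R^{d'}$ and observed for $1\le t\le n$. Let $F(\cdot|x')$ be the law of $Y_t$ given $X_t=x'$, with density $g(\cdot|x')$. Fix a state $x$, a coverage $\alpha\in(0,1)$ and a class $\mathcal C$ of Borel sets. Write $F=F(\cdot|x)$ and $g=g(\cdot|x)$.

The MV-predictor minimizes $\mathrm{Leb}(C)$ over the sets $C\in\mathcal C$ with $F(C)\ge\alpha$. As in PY's Theorem 3.2, we take the model to be correct: for some $\lambda>0$,

$$\Gamma=\{g\ge\lambda\}\in\mathcal C,\qquad F(\Gamma)=\alpha. \tag{2.1}$$

Then $\Gamma$ is the MV-predictor. For $d'=1$, $\mathcal I_k$ denotes the class of unions of at most $k$ intervals.

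### 2.2 Estimation

Let $K$ and $W$ be bounded symmetric probability densities, supported in the unit ball of $\mathbf R^d$ and in $(-\frac12,\frac12)^{d'}$ respectively. Put $K_t=K\{(X_t-x)/h\}$ and $W_b=b^{-d'}W(\cdot/b)$. We use three estimators of $F(C)$:

$$\widehat F_1(C)=\frac{\sum_tK_tI_{\{Y_t\in C\}}}{\sum_tK_t},\qquad \widehat F_2(C)=\frac{\sum_tK_t\int_CW_b(y-Y_t)\,dy}{\sum_tK_t},$$

$$\widehat F_3(C)=\widehat F_1(\pi C)+\widehat F_2(C)-\widehat F_2(\pi C).$$

In the last one, $\pi C$ is a nearest point to $C$ in a smallest $v$-net of $\mathcal C$ for the distance $\mathrm{Leb}(C\triangle C')$. Thus $\widehat F_3$ counts observations in a coarse approximation of $C$, and uses the smoothed estimate only for the small remainder.

For $i=1,2,3$, let $\widehat{\mathrm M}_i$ be any set in $\{C\in\mathcal C:\widehat F_i(C)\ge\alpha\}$ whose volume is within $1/n$ of the infimum. It is arbitrary if there is no such set. Then $\widehat{\mathrm M}_1$ is the estimator of PY, with a compactly supported kernel.

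## 3 Theoretical properties

As in PY, we take all stochastic quantities to be measurable. Fix an integer $B\ge1$, and let $U$ be the ball of radius $1/B$ around $x$. Call a function *$B$-smooth* if it and its partial derivatives up to order two are bounded by $B$.

**(C1)** $X_t$ has a density $f$ which is $B$-smooth on $U$, and $f(x)\ge1/B$.

**(C2)** For each $x'\in U$, $g(\cdot|x')$ is $B$-smooth. For each $C\in\mathcal C$, $F(C|\cdot)$ is $B$-smooth on $U$.

**(C3)** The strong mixing coefficients of $\{(X_t,Y_t)\}$ satisfy $a(k)\le Be^{-k/B}$.

**(C4)** If $t_{i+1}-t_i\ge B$ for $i=1,2,3$, then $(X_{t_1},\dots,X_{t_4})$ has a density bounded by $B$.

**(C5)** (2.1) holds with $\lambda\ge1/B$, and $\mathrm{Leb}\{|g-\lambda|\le s\}\le Bs$ for $0<s\le\lambda/2$.

**(C6)** For $|s|\le1/B$ there is $C_s\in\mathcal C$ with $F(C_s)=\alpha+s$ and $\mathrm{Leb}(C_s)\le\mathrm{Leb}(\Gamma)+s/\lambda+Bs^2$.

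Let $H(\delta)=\delta^{-\gamma}$ if $\gamma>0$, and $H(\delta)=\log(e/\delta)$ if $\gamma=0$. The next two conditions refer to all $\delta\in(0,1]$.

**($R_\gamma$)** $\mathcal C$ is covered by at most $e^{BH(\delta)}$ brackets $\{C:C^-\subset C\subset C^+\}$, with $C^\pm\in\mathcal C$ and $F(C^+\setminus C^-)\le\delta$.

**($L_\gamma$)** The sets of $\mathcal C$ lie in a ball of radius $B$, and $\mathcal C$ has a $\delta$-net for $\mathrm{Leb}(\cdot\triangle\cdot)$ with at most $e^{BH(\delta)}$ members.

**Remark 3.1** (a) Conditions (C1)–(C4) correspond to (A2), (A3), (A5) and (A6) of PY, and (C5) to their Lipschitz condition on the level sets. We read the bound on the density in (A3) as holding for all states near $x$.

(b) Condition (C6) is not listed in PY's Theorem 3.2. However, their proof invokes their Theorem 6.2, and uses that the optimal volume has a Lipschitz derivative in the coverage, equal to $1/\lambda$ at $\alpha$. That theorem also assumes that coverages near $\alpha$ are attained. These facts imply (C6). Their assumption (3.4) on the empirical coverage is not needed here.

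The $O_P$ bounds below are uniform over all classes and processes satisfying the stated conditions with a given $B$. They also hold for PY's distance $F(\widehat{\mathrm M}\triangle\Gamma)$, since $g\le B$.

**Theorem 3.2 (The unsmoothed predictor)**
*Assume* (C1)–(C6) *and* ($R_\gamma$). *Let $h=\varepsilon$, where*

$$\varepsilon=\begin{cases}(\log n/n)^{1/(d+3)}&\text{if }\gamma=0,\\ n^{-1/(d+3+\gamma)}&\text{if }0<\gamma<1,\\ (\log^2n/n)^{1/(d+2+2\gamma)}&\text{if }\gamma\ge1.\end{cases}$$

*Then $\mathrm{Leb}(\widehat{\mathrm M}_1\triangle\Gamma)=O_P(\varepsilon)$.*

**Theorem 3.3 (The smoothed predictor)**
*Assume* (C1)–(C6) *and let $b=\varepsilon^{1/2}$. Then $\mathrm{Leb}(\widehat{\mathrm M}_2\triangle\Gamma)=O_P(\varepsilon)$ in each of the following cases.*

(i) *$\mathcal C$ is arbitrary, $\varepsilon=n^{-1/(d+2+p)}$ and $h=\varepsilon$.*

(ii) *$d'=1$, $\mathcal C$ contains all compact intervals, $\varepsilon=n^{-4/(3d+10)}$ and $h=\varepsilon^{3/4}$.*

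**Theorem 3.4 (The intermediate regime)**
*Assume* (C1)–(C6), *and* ($L_\gamma$) *with $1\le\gamma<p-1$. Let $\varepsilon=n^{-1/(d+\rho)}$, with $\rho$ as in* (1.2), *and*

$$h=\varepsilon,\qquad \tau=\varepsilon^{\rho/(2+p)},\qquad b=\tau^{1/2},\qquad v=\varepsilon^2/\tau. \tag{3.1}$$

*Then $\mathrm{Leb}(\widehat{\mathrm M}_3\triangle\Gamma)=O_P(\varepsilon\sqrt{\log n})$.*

**Theorem 3.5 (Lower bounds)**
*Given $d,d',\alpha$ and $\gamma\ge0$, there are $B$ and $c>0$ with the following property. For every large $n$ there are a class $\mathcal C$ and a finite family $\mathcal P$ of i.i.d. models satisfying* (C1)–(C6), ($R_\gamma$) *and* ($L_\gamma$), *such that every set-valued estimator $\widehat{\mathrm M}$ has*

$$\max_{P\in\mathcal P}P\{F(\widehat{\mathrm M}\triangle\Gamma)\ge c\,r_n\}\ge c, \tag{3.2}$$

*where*

$$r_n=\begin{cases}n^{-1/(d+2+p)}&\text{if }\gamma\ge p-1,\\ (\log n/n)^{1/(d+3)}&\text{if }0=\gamma<p-1,\\ n^{-1/(d+3+\gamma)}&\text{if }0<\gamma\le1,\ \gamma<p-1,\\ n^{-1/(d+\rho)}(\log n)^{-(3+d')/2}&\text{if }1<\gamma<p-1.\end{cases}$$

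*For $d'=1$ and $\mathcal C=\mathcal I_k$, there is a family of i.i.d. models satisfying* (C1)–(C6) *for which* (3.2) *holds with $r_n=n^{-4/(3d+10)}$.*

**Remark 3.6** (a) Outside the range $1\le\gamma<p-1$, the upper and lower bounds agree up to constants. That range is empty for $d'\le4$. Inside it, a logarithmic gap remains and the matching upper bound needs ($L_\gamma$).

(b) The least favourable class may depend on $n$, and it is known to the estimator. A particular class can allow a faster rate, as $\mathcal I_k$ does.

(c) Theorem 3.2 is of smaller order than (1.1) for every $\gamma\ne1/5$. At $\gamma=1/5$ the powers of $n$ agree. There Theorem 3.3 is faster if $d'\le2$, while for $d'\ge3$ Theorem 3.5 rules out a uniform $o_P$ bound.

(d) For $d'=1$, the exponent in Theorem 3.3(i) equals that of Lei and Wasserman (2014) for twice differentiable densities. They assume independence and Lipschitz continuity of the density in the state.

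## 4 Comparison of rates

Table 1 lists the exponent $\kappa$ in the upper bound $n^{-\kappa}$ for one covariate, ignoring $\eta$ and logarithms.

*Table 1: Rate exponents for $d=1$.*

| Class | $d'$ | $\gamma$ | (1.1) | This paper | Theorem |
|---|---|---|---|---|---|
| At most $k$ intervals | 1 | 0 | 1/4 | 4/13 | 3.3(ii) |
| Convex sets | 2 | 1/2 | 1/6 | 1/4 | 3.3(i) |
| Convex sets | 3 | 1 | 1/9 | 2/9 | 3.3(i) |
| A class with ($R_2$) and ($L_2$) | 10 | 2 | 1/15 | 4/25 | 3.4 |

In the first row the rate equals $(nh)^{-2/5}$, in place of the cube root. In the last row, Theorems 3.2 and 3.3 give only $1/7$ and $1/8$, and the exponent $1/(d+3+\gamma)=1/6$ is excluded by Theorem 3.5.

## 5 Appendix: Proofs

Throughout, $n$ is large and $c$ is a generic positive constant. We identify sets with their indicators and write $Q(\varphi)=\int\varphi\,dQ$. All rates and bandwidths lie between two negative powers of $n$.

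### 5.1 Three lemmas

Put $N=nh^d$ and

$$F_h(\varphi)=\frac{E\{K_0\varphi(Y_0)\}}{EK_0},\qquad \nu(\varphi)=\frac{\sum_tK_t\varphi(Y_t)}{nEK_0}-F_h(\varphi).$$

By (C1), $EK_0\asymp h^d$. The measure $F_h$ is a mixture of the laws $F(\cdot|x')$, so its density $g_h$ has the same bounds and Taylor estimates as a $B$-smooth function. Taylor expansion and the symmetry of the kernels give

$$\sup_{C\in\mathcal C}|F_h(C)-F(C)|\le ch^2,\qquad \|g_h*W_b-g_h\|_\infty\le cb^2. \tag{5.1}$$

A direct covariance bound would lose a factor $\log n$ through repeated visits to the neighbourhood of $x$. The first lemma confines this loss to a measure of small mass.

**Lemma 5.1** *There is a measure $\Lambda\le c(\log n)F_h$, of total mass at most $ch^{3d}\log^4n$, such that for $|\varphi|\le1$ and $q\ge1$,*

$$\|\nu(\varphi)\|_q\le c\Big\{\frac{q\,(F_h+\Lambda)(|\varphi|)}N\Big\}^{1/2}+\frac{cq\log^2n}N .$$

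*Proof.* Choose $J\asymp\log n$ with $\sum_{k>J}a(k)\le1/n$. Let $V$ count the $t\in\{1,\dots,J\}$ with $|X_t-x|\le h$, and define

$$\Lambda(A)=E\{K_0I_{\{Y_0\in A\}}VI_{\{V\ge3B\}}\}/EK_0 .$$

Then $\Lambda\le JF_h$. If $V\ge3B$, then time $0$ and the visits numbered $B$, $2B$ and $3B$ are at least $B$ apart. By (C4), $P(K_0>0,V\ge3B)\le cJ^3h^{4d}$, which gives the bound on the total mass.

Let $\zeta_t=K_t\varphi(Y_t)$. Since $1+V\le3B+VI_{\{V\ge3B\}}$ and $Jh^d\le1$,

$$\sum_{k=0}^J|\mathrm{Cov}(\zeta_0,\zeta_k)|\le cE\{|\zeta_0|(1+V)\}+(J+1)(E|\zeta_0|)^2\le ch^d(F_h+\Lambda)(|\varphi|).$$

The remaining covariances are each at most $ca(k)$, so they sum to at most $c/n$. Now apply (6.1). *q.e.d.*

We combine this with the elementary bound

$$E\max_{i\le e^q}|Z_i|\le e\max_i\|Z_i\|_q\qquad(q\ge1). \tag{5.2}$$

Following the excess mass approach of Polonik (1995, 1997), define for sets of finite volume

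$$\mathcal E(C)=\int_{C\triangle\Gamma}|g-\lambda|=\lambda\{\mathrm{Leb}(C)-\mathrm{Leb}(\Gamma)\}-\{F(C)-\alpha\}.$$

Write $\delta_C=\mathrm{Leb}(C\triangle\Gamma)$. By (C5), $\mathcal E(C)\ge s(\delta_C-Bs)$ for $0<s\le\lambda/2$. Hence $\mathcal E(C)\ge c\min(\delta_C^2,\delta_C)$. Young's inequality then gives

$$s\,\delta_C\le\mathcal E(C)/8+cs^2\ \ (s\text{ small}),\qquad s\min(\delta_C,1)^{1/2}\le\mathcal E(C)/8+cs^{4/3}\ \ (s>0). \tag{5.3}$$

For any of the three estimators, put $\bar F=\{1+\nu(1)\}\widehat F_i$ and

$$R(C)=(\bar F-F)(C)-(\bar F-F)(\Gamma).$$

**Lemma 5.2** *Let $r\ge n^{-1/2}$ be sufficiently small. Suppose that $|\nu(1)|+|\bar F(\Gamma)-\alpha|\le r$, and that $|R(C)|\le\mathcal E(C)/2+r^2$ for all $C\in\mathcal C$ of finite volume. Then $\mathrm{Leb}(\widehat{\mathrm M}_i\triangle\Gamma)\le cr$.*

*Proof.* Let $e_0=\bar F(\Gamma)-\alpha\{1+\nu(1)\}$, so that $|e_0|\le r$. The constraint $\widehat F_i(C)\ge\alpha$ is equivalent to

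$$F(C)-\alpha+e_0+R(C)\ge0. \tag{5.4}$$

Take $s=-e_0+(2B^2+1)r^2$. Then $|s|\le2r$, and (C6) with $\lambda\le B$ gives $\mathcal E(C_s)\le4B^2r^2$. So $C_s$ satisfies (5.4). It follows that $\lambda\{\mathrm{Leb}(\widehat{\mathrm M}_i)-\mathrm{Leb}(\Gamma)\}\le s+cr^2$. Using (5.4) for $\widehat{\mathrm M}_i$,

$$\mathcal E(\widehat{\mathrm M}_i)\le s+cr^2+e_0+R(\widehat{\mathrm M}_i)\le cr^2+\mathcal E(\widehat{\mathrm M}_i)/2 .$$

Thus $\mathcal E(\widehat{\mathrm M}_i)\le cr^2$, and the claim follows. *q.e.d.*

Let $\delta_k=2^{-k}\varepsilon$ and $s_k=\{\delta_kH(\delta_k)/N\}^{1/2}+H(\delta_k)\log^2n/N$.

**Lemma 5.3** *Let $h=\varepsilon$, $H(\varepsilon)\le cN\varepsilon^3$ and $\delta_m\ge\varepsilon^2/2$. For $0\le k\le m$, let $\pi_k:\mathcal C\to\mathcal C$ be a nonrandom map with at most $e^{cH(\delta_k)}$ values and $F_h(C\triangle\pi_kC)\le c\delta_k$. Then, with a remainder not depending on $C$,*

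$$|\nu(\pi_mC)-\nu(\Gamma)|\le\mathcal E(C)/8+O_P\Big(\varepsilon^2+\sum_{k\le m}s_k\Big).$$

*Proof.* The mass of $\Lambda$ is $o(\varepsilon^2)$. Hence Lemma 5.1 and (5.2) give $E\max_C|\nu(\pi_kC)-\nu(\pi_{k-1}C)|\le cs_k$ for $1\le k\le m$. They also show that

$$Z=\max_C\frac{|\nu(\pi_0C)-\nu(\Gamma)|}{\{F_h(\pi_0C\triangle\Gamma)+\varepsilon\}^{1/2}}$$

satisfies $EZ\le c\{H(\varepsilon)/N\}^{1/2}+cH(\varepsilon)\log^2n/(N\sqrt\varepsilon)\le c\varepsilon^{3/2}$. Since $F_h(\pi_0C\triangle\Gamma)\le c\{\min(\delta_C,1)+\varepsilon\}$, (5.3) yields

$$|\nu(\pi_0C)-\nu(\Gamma)|\le\mathcal E(C)/8+cZ^{4/3}+cZ\sqrt\varepsilon .$$

Adding the links completes the proof. *q.e.d.*

### 5.2 Upper bounds

In each theorem $N\ge\varepsilon^{-5/2}$. So Lemma 5.1 gives $\nu(\varphi)=O_P(\varepsilon)$ for any nonrandom $|\varphi|\le1$, and in particular for $\varphi=1$.

**Proof of Theorem 3.2:** Here $\bar F=F_h+\nu$, so $\bar F(\Gamma)-\alpha=O_P(\varepsilon)$. Choose $m$ with $\varepsilon^2/2<\delta_m\le\varepsilon^2$. For each $k\le m$, assign to $C$ a $\delta_k$-bracket $C_k^-\subset C\subset C_k^+$. Its ends belong to $\mathcal C$, so (5.1) gives $F_h(C_k^+\setminus C_k^-)\le c\delta_k$. Lemma 5.3 therefore applies with $\pi_kC=C_k^-$.

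Since $K\ge0$,

$$|\nu(C)-\nu(C_m^-)|\le|\nu(C_m^+\setminus C_m^-)|+F_h(C_m^+\setminus C_m^-).$$

By Lemma 5.1 and (5.2), the right side is $O_P(s_m+\varepsilon^2)$, uniformly in $C$. It remains to sum the $s_k$.

- If $\gamma=0$, then $N=\varepsilon^{-3}\log n$. If $0<\gamma<1$, then $N=\varepsilon^{-3-\gamma}$. In both cases the square root terms are bounded by a geometric series with sum $c\varepsilon^2$. The other terms sum to at most $c\varepsilon^{3-\gamma}\log^3n=o(\varepsilon^2)$.
- If $\gamma\ge1$, then $N=\varepsilon^{-2-2\gamma}\log^2n$. Each of the $O(\log n)$ square root terms is at most $c\varepsilon^2/\log n$. The other terms form a geometric series with sum at most $c\varepsilon^2$.

With (5.1), this shows that $|R(C)|\le\mathcal E(C)/8+O_P(\varepsilon^2)$. Apply Lemma 5.2 with $r$ a large multiple of $\varepsilon$. *q.e.d.*

For the next two proofs, put $\xi(y)=\nu\{W_b(y-\cdot)\}$ and $w=\Lambda*W_b$. Then $w\le c\log n$ and $\int w\le ch^{3d}\log^4n$. Lemma 5.1 gives

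$$\|\xi(y)\|_q\le c\Big[\frac{q\{1+w(y)\}}{Nb^{d'}}\Big]^{1/2}+\frac{cq\log^2n}{Nb^{d'}}. \tag{5.5}$$

**Proof of Theorem 3.3:** In both cases $Nb^{d'}=\varepsilon^{-2}$ and $\bar F(C)=\int_C(g_h*W_b+\xi)$. By (5.1) and $\int_\Gamma\xi=\nu(I_\Gamma*W_b)$, we have $\bar F(\Gamma)-\alpha=O_P(\varepsilon)$.

We first claim that

$$|(F_h-F)(C)-(F_h-F)(\Gamma)|\le c\varepsilon^2+c\varepsilon\delta_C .$$

In case (i) this is (5.1). In case (ii), (5.1) bounds the average of $g_h-g$ over $[y-b,y+b]$ by $ch^2/b=c\varepsilon$. This average differs from $(g_h-g)(y)$ by at most $cb^2$. So $\|g_h-g\|_\infty\le c\varepsilon$, and the claim follows.

By (5.1) and (5.3),

$$|R(C)|\le\tfrac38\mathcal E(C)+c\varepsilon^2+T,\qquad T=\int\big(|\xi|-|g-\lambda|/4\big)_+ .$$

By Lemma 5.2 it suffices to show that $ET\le c\varepsilon^2$. We split the integral into three parts.

On $\{|g-\lambda|>\lambda/2\}$ the integrand is at most $c\xi^2$. For fixed $u$, the functions $\varphi_j=W\{(u+bj-\cdot)/b\}$, $j\in\mathbf Z^{d'}$, have disjoint supports. With independent random signs $\sigma_j$, Lemma 5.1 gives

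$$\sum_jE\nu(\varphi_j)^2=E\,\nu\Big(\sum_j\sigma_j\varphi_j\Big)^2\le c/N .$$

Integrating over $u\in[0,b)^{d'}$ yields $\int E\xi^2\le c/(Nb^{d'})=c\varepsilon^2$.

The set $\{w>1\}$ has measure at most $ch^{3d}\log^4n$, and $E|\xi|\le c\varepsilon\sqrt{\log n}$ by (5.5). Since $h\le\varepsilon^{3/4}$, this set contributes $o(\varepsilon^2)$.

On the remaining set $\|\xi(y)\|_4\le c\varepsilon$, so the expected integrand is at most $c\min(\varepsilon,\varepsilon^4|g-\lambda|^{-3})$. Split this set dyadically according to the size of $|g-\lambda|$, as is usual for plug-in rules (Audibert and Tsybakov 2007, Rigollet and Vert 2009). By (C5), it contributes at most $c\sum_{j\ge0}(2^j\varepsilon)(2^{-3j}\varepsilon)\le c\varepsilon^2$. *q.e.d.*

**Proof of Theorem 3.4:** From (1.2) and (3.1),

$$\varepsilon^2\le v\le\varepsilon\le\tau,\qquad v^{1+\gamma}=\tau^p,\qquad \tau^{2+p}=\varepsilon^\rho, \tag{5.6}$$

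and $N=\varepsilon^{-\rho}$, $Nb^{d'}=\tau^{-2}$. We have

$$\bar F(C)=F_h(C)+\nu(\pi C)+\int(I_C-I_{\pi C})(g_h*W_b-g_h+\xi).$$

Let $S$ be the ball in ($L_\gamma$) and let $q=\log n$. By Hölder's inequality, the integral is at most $cv\tau+v^{1-1/q}\|\xi\|_{L^q(S)}$ in absolute value. By (5.5), $E\|\xi\|_{L^q(S)}\le c\tau\log n$. So the integral is $O_P(\varepsilon^2\log n)$, uniformly in $C$. In particular $\bar F(\Gamma)-\alpha=O_P(\varepsilon)$.

Choose $m$ with $\delta_m/2<v\le\delta_m$. Let $\pi_m=\pi$, and for $k<m$ let $\pi_k$ map to a smallest $\delta_k$-net. Lemma 5.3 applies because $g_h\le B$ and $\rho\ge3+\gamma$. Since $\gamma\ge1$, (5.6) gives

$$s_k\le c(v^{1-\gamma}/N)^{1/2}+cv^{-\gamma}\log^2n/N=cv\tau+cv\tau^2\log^2n\le c\varepsilon^2 .$$

Using the lemma for $C$ and for $\Gamma$, we get $|R(C)|\le\mathcal E(C)/8+O_P(\varepsilon^2\log n)$. Apply Lemma 5.2. *q.e.d.*

### 5.3 Lower bounds

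**Proof of Theorem 3.5:**

*Step 1. A common form for the models.* Let $S_r$ be the closed ball of radius $r$ around $0\in\mathbf R^{d'}$. Fix a smooth compactly supported function $P_0$, with $0\le P_0\le2$ and radial on $S_{3/2}$, such that

- $P_0\ge3/2$ on $S_{1/2}$, and $P_0(y)=2-|y|$ for $1/2\le|y|\le3/2$;
- $P_0\le1/2$ outside $S_{3/2}$, with equality on a large ball $\Omega$ disjoint from $S_2$.

Let $X$ have a fixed smooth density, positive at $x$. Let $\psi:\mathbf R^d\to[0,1]$ be smooth and supported in the unit ball, with $\psi(0)=1$. The conditional densities will be

$$g(y|x')=\lambda\Big\{P_*(y)+\psi\Big(\frac{x'-x}h\Big)u(y)+\psi\big(n^{2/d}(x'-x)\big)z(y)\Big\}+a_1w_1(y)+a_2w_2(y). \tag{5.7}$$

Here $P_*$ is a modification of $P_0$ common to the family, and $\int u=\int z=0$. We take $z=0$ except in Step 5. In every construction, $P_*$, $u$ and $z$ have bounded $C^2$ norms and are supported in a fixed ball $S$, and the expression in braces lies in $[0,3]$.

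Fix $\lambda$ with $3\lambda\,\mathrm{Leb}(S)<\min(\alpha,1-\alpha)$. Let $w_1$ be a smooth density supported in $S_{1/2}$, and $w_2\le\lambda/2$ a smooth compactly supported density vanishing on $S$. Put $P=P_*+u+z$, $\Gamma=\{P\ge1\}$, and

$$a_1=\alpha-\lambda\int_\Gamma P,\qquad a_2=1-\alpha-\lambda\int_{\Gamma^c}P .$$

Then (5.7) is a density and (2.1) holds. By symmetry, $a_1$ and $a_2$ will be constant within each family.

Conditions (C1), (C3) and (C4) are immediate. For large $B$, (C2) and (C5) follow from $\Gamma\in\mathcal C$ together with

$$\int_Cz=0,\quad\Big|\int_Cu\Big|\le ch^2\quad(C\in\mathcal C),\qquad \mathrm{Leb}\{|P-1|\le s\}\le cs\quad(s\le1/8). \tag{5.8}$$

Apart from $\mathcal I_k$, each class consists of modifications of the balls $S_r$, $3/4\le r\le5/4$, and $\Gamma$ corresponds to $r=1$. Varying $r$ changes $F$ by an amount of order $|r-1|$ and gives $\mathcal E\le c(r-1)^2$, so (C6) holds. We will check the entropy using brackets of small Lebesgue measure with ends in $\mathcal C$. These give both ($R_\gamma$) and ($L_\gamma$). The parameter $r$ contributes a factor $c/\delta$ to their number.

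We always have $g(y|x')\ge\lambda/4$ wherever the models differ. So if two models with $z=0$ have perturbations $u$ and $u'$, the Kullback–Leibler divergence between their samples is at most

$$cnh^d\int(u-u')^2. \tag{5.9}$$

Below, $c_0$ is a sufficiently small constant.

*Step 2. The case $d'=1$.* Let $\chi$ be smooth, even, compactly supported and equal to $1$ near $0$. Take $P_*=P_0$ and $u=\pm u_0$, where

$$u_0(y)=\varepsilon\big[\chi\{(y-1)/\sqrt\varepsilon\}-\chi\{(y+1)/\sqrt\varepsilon\}\big].$$

This function is odd and has slope $O(\sqrt\varepsilon)$. Hence the level sets are $I_\pm=[-1\pm\varepsilon,1\pm\varepsilon]$, and the last condition in (5.8) holds. The two sets differ by measure $4\varepsilon$, and (5.9) is at most $cnh^d\varepsilon^{5/2}$.

For $\mathcal C=\mathcal I_k$, take $h=\varepsilon^{3/4}$ and $\varepsilon=c_0n^{-4/(3d+10)}$. Then (5.8) holds because $\int|u_0|\le c\varepsilon^{3/2}$, and (C6) follows by moving an end-point. By Pinsker's inequality, the two samples are at total variation distance at most $1/2$. This gives (3.2).

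For the least favourable class, take $P_*=P_0+P_0(\cdot-y_0)$ with disjoint supports, and translate $u_0$ by $y_0$. Let $\mathcal C$ consist of the sets $S_r\cup(y_0+I_\pm)$. It needs at most $c/\delta$ brackets. Since $u_0$ is odd, $|\int_{I_\pm}u_0|\le c\varepsilon^2$. We may therefore take $h=\varepsilon=c_0n^{-1/(d+5/2)}$, and (3.2) follows in the same way.

*Step 3. Platforms and cells.* From now on $p\ge1$. Let $0<v\le\tau$ be small, and let $Q$ be a ball of volume $v$ and radius $r_v$, centred at a point $y_0$ well inside $\Omega$. Put $q(s)=1+s_+^3/(1+s_+)$. Let $\chi$ now be a smooth $[0,1]$-valued cutoff, equal to $1$ on $S_{1/4}$ and supported in $S_{1/2}$. A *$(\tau,v)$-platform* replaces the value $1/2$ near $y_0$ by

$$\tfrac12+\chi(y-y_0)\Big\{\tfrac12-\tau\,q\Big(\frac{|y-y_0|-r_v}{\sqrt\tau}\Big)\Big\}.$$

This function equals $1-\tau$ on $Q$. It has bounded $C^2$ norm, because $q''$ is bounded and $|q'(s)|\le cs_+$. On $y_0+S_{1/2}$ it lies below $1$ by at least $\max\{\tau,c\,\mathrm{dist}(y,Q)^2\}$.

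A *cell* is a ball in $Q$, with centre $y_j$ and radius $\varrho\ge c\sqrt\tau$. Its bump is $\phi_j(y)=(1-|y-y_j|^2/\varrho^2)_+^3$. Given disjoint cells, we add $\tau\sum_j\beta_j\phi_j$, with *amplitudes* $\beta_j\in[0,2]$. The $C^2$ norm stays bounded, and $P-1=\tau(\beta_j\phi_j-1)$ on cell $j$.

The last condition in (5.8) holds for any such amplitudes. For $s>\tau/2$, the platform contributes measure at most $c(v+s^p)\le cs$. For $s\le\tau/2$, only points of cells with $\beta_j\ge1/2$ and $\phi_j\ge1/4$ contribute. At those points $\phi_j$ has slope bounded away from zero in the variable $|y-y_j|^2/\varrho^2$. This variable has a bounded density under the uniform law on the cell, since $p\ge1$. So the contribution is at most $cvs/\tau\le cs$.

*Step 4. The first three values of $r_n$.* Let $h=\varepsilon=c_0r_n$ and $m=\lceil\min\{H(\varepsilon),\varepsilon^{1-p}\}\rceil$. On an $(\varepsilon,\varepsilon)$-platform, place $m$ pairs of cells of radius $c(\varepsilon/m)^{1/d'}$, with bumps $\phi_{j,\pm}$. This radius is at least a constant times $\sqrt\varepsilon$. Give every cell amplitude $1$ in $P_*$, and let

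$$u_\omega=\varepsilon\sum_{j=1}^m\omega_j(\phi_{j,+}-\phi_{j,-}),\qquad\omega\in\{-1,1\}^m .$$

With $D_{j,\pm}=\{2\phi_{j,\pm}\ge1\}$, the level set is $S_1\cup\bigcup_jD_{j,\omega_j}$.

Let $\mathcal C$ consist of the unions of some $S_r$ with any collection of the $D_{j,\pm}$. For $\delta\ge2\varepsilon$ it needs $c/\delta$ brackets, and for smaller $\delta$ at most $c4^m/\delta$. So the entropy conditions hold. Since $\int|u_\omega|\le\varepsilon^2$, so does (5.8).

If $\omega$ and $\omega'$ differ in one coordinate, (5.9) is at most $cn\varepsilon^{d+3}/m\le1/2$. Estimate $\omega_j$ by the sign whose set $D_{j,\pm}$ has the larger intersection with $\widehat{\mathrm M}$. Under the uniform prior, each coordinate is wrong with probability at least $1/4$; this is Assouad's argument. Hence at least $m/8$ coordinates are wrong with probability at least $1/8$. Each wrong coordinate adds at least $c\varepsilon/m$ to $F(\widehat{\mathrm M}\triangle\Gamma)$. This proves (3.2).

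*Step 5. The case $1<\gamma<p-1$.* We build a *switch*, in which a large set belongs to $\Gamma$ exactly when certain small cells reach the level. The data will not reveal whether they do.

Let $\varepsilon=c_0n^{-1/(d+\rho)}$ and define $h,\tau,v$ by (3.1), so that (5.6) holds. Put $\ell=\lceil\log n\rceil$ and $\eta=\{1-\cos(\pi/\ell)\}/2\asymp\ell^{-2}$. A switch has the following disjoint parts.

- A $(\tau,v)$-platform with $G$ groups of $\ell$ cells of radius $\sqrt\tau$, where $G\ell\asymp v\tau^{-p}=v^{-\gamma}$. The bumps are $\phi_{ji}$, $j\le G$, $i\le\ell$. Their amplitude in $P_*$ is $(1+\eta)/2$.
- An $(\varepsilon',\varepsilon')$-platform filled by one cell, with bump $\phi_A$ and amplitude $1$ in $P_*$.
- Balls $J_1,\dots,J_4$ of volume $v$, with bumps $\phi_{J_k}$ of the same form. The first two lie in $S_{1/2}$, and the other two lie in $\Omega$, away from the platforms.

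Put $A=\{2\phi_A\ge1\}$ and $D_{ji}=\{(1+\eta/4)\phi_{ji}\ge1\}$. Define $\varepsilon'$ by

$$\varepsilon'\int_A\phi_A=\frac{\eta\tau}4\,G\int_{D_{11}}\phi_{11}. \tag{5.10}$$

The left side is a constant times $\varepsilon'^2$, and $\int_{D_{11}}\phi_{11}\asymp(\eta\tau)^p$. Hence

$$\varepsilon'^2\asymp\eta^{1+p}\tau v/\ell\asymp\varepsilon^2\ell^{-(3+d')},$$

that is, $\varepsilon'\asymp r_n$. Now let

$$z_0=\varepsilon'\phi_A-\frac{\eta\tau}4\sum_{j,i}\phi_{ji}+\sum_{k=1}^4\kappa_k\phi_{J_k}.$$

With $D=\bigcup_{j,i}D_{ji}$, choose the $\kappa_k$ successively so that

$$\int_{J_1}z_0=\int_Az_0,\qquad\int_{J_1\cup J_2}z_0=0,\qquad\int_{A\cup D\cup J_3}z_0=0,\qquad\int z_0=0. \tag{5.11}$$

All the integrals to be balanced are $O(\tau v)$, so $|\kappa_k|\le c\tau$. Since $v\ge\tau^p$, $z_0$ has bounded $C^2$ norm.

The switch contributes to $u$ the term

$$\frac\tau2\sum_{j,i}\cos(\vartheta_j+2\pi i/\ell)\,\phi_{ji},$$

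whose integral over each group is zero. The switch has two states.

- *On:* every phase $\vartheta_j$ lies in $(2\pi/\ell)\mathbf Z$, and the contribution to $z$ is $z_0$. In $P$, exactly one cell of each group has amplitude $1+\eta/4$, and the others have amplitude below $1$. The large cell has amplitude $2$. So $\Gamma$ contains $A$ and one $D_{ji}$ from each group.
- *Off:* every phase lies in $\pi/\ell+(2\pi/\ell)\mathbf Z$, and the contribution to $z$ is $-z_0$. The small cells have amplitude at most $1-\eta/4$, and the large cell has amplitude $0$. The switch adds nothing to $\Gamma$.

All amplitudes lie in $[0,2]$. Install two congruent switches with disjoint parts. Let $\mathcal P$ consist of the models in which exactly one is on.

A member of $\mathcal C$ is obtained from some $S_r$ by doing, for each switch, one of the following:

(a) nothing;

(b) adding $A$ and one $D_{ji}$ from each group;

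(c) adding $A$ and removing $J_1$;

(d) adding $A\cup D\cup J_3$.

By (5.10) and (5.11), $\int_Cz=0$ for every $C\in\mathcal C$. Also $\int|u|\le c\tau v=ch^2$. So (5.8) holds.

Options (c) and (d) form a bracket of width at most $3v$ around all options (b). Thus $c/\delta$ brackets suffice when $\delta\ge12v$. For smaller $\delta$, at most $c(\ell^G+3)^2/\delta$ are needed, and $G\log\ell\le cv^{-\gamma}$. So the entropy conditions hold.

*Step 6. The state of the switches cannot be detected.* Let $\Pi_1$ and $\Pi_2$ be the laws of the sample when the first or the second switch is on, with phases independent and uniform on their grids modulo $2\pi$. We show that their total variation distance tends to zero. The argument is a trigonometric form of the moment matching method of Lepski, Nemirovski and Spokoiny (1999).

The probability that some $X_t$ lies within $n^{-2/d}$ of $x$ is $O(1/n)$. We may therefore delete the term in $z$ from (5.7). Call the model with $u=z=0$ the base law.

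For each of the $2G$ groups, consider the region where $|X-x|\le h$ and $Y$ lies in a cell of the group. Its probability $\mu$ does not depend on the phases, and $\mu\le ch^d\ell\tau^p$. Condition on which observations fall in which region. The law of this allocation is the same under $\Pi_1$ and $\Pi_2$, and so is the law of the observations outside the regions. The groups are conditionally independent.

Consider one group, with observations $Z_1,\dots,Z_k$. Relative to the base law conditioned on the region, their joint density is

$$E_\vartheta\prod_{s=1}^k\{1+U_\vartheta(Z_s)\}=\sum_{I\subset\{1,\dots,k\}}E_\vartheta\prod_{s\in I}U_\vartheta(Z_s).$$

Here $|U_\vartheta|\le\tau$, $U_\vartheta$ has mean zero under that law, and $U_\vartheta$ is a linear combination of $\cos\vartheta$ and $\sin\vartheta$.

A trigonometric polynomial of degree less than $\ell$ has the same average over both grids. So the terms with $|I|<\ell$ agree under $\Pi_1$ and $\Pi_2$. Terms with different $I$ are orthogonal. Hence the squared $L^2$ distance between the two densities is at most $4\sum_{i\ge\ell}\binom ki\tau^{2i}$.

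Since $k$ is binomial with parameters $n$ and $\mu$, we have $E\binom ki\le(en\mu/\ell)^i$ for $i\ge\ell$. By (5.6),

$$en\mu\tau^2/\ell\le cn\varepsilon^d\tau^{2+p}=c\,c_0^{d+\rho}\le e^{-4}.$$

The expected squared distance is therefore at most $8e^{-4\ell}\le8n^{-4}$. There are $2G\le c\tau^{-p}=O(n)$ groups. Summing their total variation distances gives $\|\Pi_1-\Pi_2\|_{TV}=O(1/n)$.

Given $\widehat{\mathrm M}$, declare that switch to be on whose set $A$ has the larger intersection with $\widehat{\mathrm M}$. This rule errs with average probability at least $1/2-o(1)$. An error forces $F(\widehat{\mathrm M}\triangle\Gamma)\ge c\,\mathrm{Leb}(A)\ge c\,r_n$. This proves (3.2). *q.e.d.*

## 6 Addendum

The following is the stationary case of Theorem 2 of Merlevède, Peligrad and Rio (2009).

**Theorem 6.1** *Let $\{Z_t\}$ be stationary and centred, with $|Z_t|\le M$ and strong mixing coefficients $a(k)\le e^{-\theta k}$, $\theta>0$. Put $\Sigma=\mathrm{Var}(Z_0)+2\sum_{k\ge1}|\mathrm{Cov}(Z_0,Z_k)|$. There is $c>0$, depending only on $\theta$, such that for $n\ge2$ and $s>0$,*

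$$P\Big(\Big|\sum_{t=1}^nZ_t\Big|\ge s\Big)\le2\exp\Big(-\frac{cs^2}{n\Sigma+M^2+sM\log^2n}\Big).$$

Since $a(k)\le1/4$ always, (C3) implies the mixing condition. Integrating the tail gives, for $q\ge1$,

$$\Big\|\sum_{t=1}^nZ_t\Big\|_q\le c\big(\sqrt{qn\Sigma}+qM\log^2n\big). \tag{6.1}$$

This moment form is Proposition 1 of Dedecker, Kroll, Merlevède and Wendler (2026), who also use it for chaining with brackets.
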